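# Minimal Covariate Adjustment in Causal Diagrams: A Direct Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Textor and Liśkiewicz showed that in an $X$-loop-free causal diagram, the minimal covariate adjustments are exactly the minimal sets satisfying any one of three graphical criteria. Their proof rests on the soundness and completeness of the adjustment criterion and on the moralization theorem. We prove the full statement from the definitions, using one extremal walk, one factorization and one parity argument. The proof assumes no earlier theorem on adjustment or $d$-separation, and it uses neither do-calculus nor linear algebra.

## 1 Introduction and Motivation

Suppose we want to know whether a fertilizer (F) raises crop yield (C). Farmers decide whether to use it after a soil test (T), and soil quality (S) affects both the test and the yield. The fertilizer also raises the nitrate level (N) of the groundwater. The causal diagram consists of the paths N ← F → C and F ← T ← S → C. The second path biases a naive comparison of fields, and adjusting for T or for S removes the bias. Adjusting for N as well is harmless, although Pearl's back-door criterion [5] forbids it. However, N is also superfluous. The *minimal* adjustments are {T} and {S}, and the criterion accepts both.

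Textor and Liśkiewicz [9, Theorem 4.4] proved that this is a general phenomenon. If no directed path leaves the exposure set and returns to it, then the usual graphical criteria all have the same minimal sets, and these are the minimal adjustments. Minimal adjustments can therefore be listed as vertex separators of an undirected graph.

The proof in [9] prunes an adjustment twice, removing first descendants of the exposure and then non-ancestors of exposure and outcome. It passes to the undirected graph by the moralization theorem of Lauritzen et al. [3]. All probabilistic reasoning is delegated to the theorem of Shpitser et al. [8] that characterizes arbitrary adjustments. That theorem was later revised. Perković et al. [6, Appendix E] prove the revised version using do-calculus and linear Gaussian models. Results on minimal separators [10, 11] can shorten the pruning, but the shortest derivation we know still imports both theorems.

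## 2 Contributions

Arbitrary adjustments are harder to characterize than minimal ones, and we show that this detour can be avoided. Section 3 fixes the definitions and Section 4 contains the entire proof. It is simpler in three respects.

*(1) One pruning step serves all criteria.* We intersect the covariate set with the ancestors of exposure and outcome, and we examine one walk with as few colliders as possible. The intersection is familiar from Tian et al. [10] and van der Zander et al. [11]. Rerouting at colliders is the classical idea behind moralization [3]. The other half of the moralization theorem is never needed.

*(2) Soundness is needed only for separators of the moral graph.* For these, the adjustment formula can be read off a product of kernels. Descendants of the exposure, which complicate the general soundness proofs, do not occur. Our auxiliary distribution is the single-world distribution of Richardson and Robins [7]; see also Molina et al. [4].

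*(3) Only a weak form of completeness is needed, and it follows from parity.* We show that an adjustment opens exactly the causal paths among the proper ones. This condition appears informally in [8], and Henckel et al. [2] use a version for walks. Our treatment of blocked causal paths follows [8, Theorem 3]. Sums modulo 2 at colliders are a classical way to create dependence (cf. [1]), and tuple-valued variables are folklore. Combining these devices, we refute the adjustment formula by flipping one bit, with no case analysis of how paths intersect.

The theorem itself is due to [9]. Our contribution is this short route to it, together with the bit-flipping argument.

## 3 Preliminaries

Throughout, $G=(V,E)$ is a finite directed acyclic graph (DAG), and $X,Y,Z\subseteq V$ are pairwise disjoint. The letters $x,y,z$ denote joint values of these sets. Latent variables are ordinary vertices.

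**Walks and paths.** A *walk* is a sequence of successively adjacent vertices, regardless of edge direction. A *path* is a walk without repeated vertices. An occurrence of $v$ on a walk is a *collider* if it has the form $\to v\leftarrow$. All other occurrences, including the endpoints, are *non-colliders*. A path from $X$ to $Y$ is *proper* if only its first vertex is in $X$. It is *causal* if all its edges point forward, and *biasing* otherwise.

**Ancestors and separation.** We write $An(W)$ and $De(W)$ for the ancestors and descendants of $W$, both including $W$. A path is *open* given $Z$ if its non-colliders lie outside $Z$ and its colliders lie in $An(Z)$. Otherwise $Z$ *blocks* it. The set $Z$ *$d$-separates* $X$ and $Y$ if it blocks all paths between them. The DAG is *$X$-loop-free* if no directed path leaves $X$ and returns to it, that is, if $An(X)\cap De(X)=X$.

**Derived graphs.** Deleting the edges into $X$ gives $G_{\overline X}$. Deleting the edges from $X$ to $V\setminus X$ gives $G_{\underline X}$. We put
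$$A=An(X\cup Y),\qquad H=(G_{\underline X}[A])^m .$$
Here $H$ is the *moral graph*: it is the undirected graph on $A$ that joins two vertices if they are adjacent or have a common child in the induced subgraph $G_{\underline X}[A]$.

**Models.** A *model* on $G$ assigns to each vertex a kernel, that is, a conditional distribution given its parents. The distribution $P$ is the product of these kernels. The distribution $P(\cdot\mid do(x))$ is the product of the kernels of $V\setminus X$, with $X$ set to $x$ [5]. If a vertex set is closed under taking parents, then its marginal is the product of its own kernels, as one sees by summing out the other vertices, children first. We write sums, as in [9]; for densities they become integrals.

**Definition 3.1** (Adjustment). The set $Z$ is an *adjustment* if every model on $G$ satisfies
$$P(y\mid do(x))=\sum_{z:\,P(z)>0}P(y\mid x,z)\,P(z) \tag{1}$$
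whenever the right side is defined, that is, whenever $P(x,z)>0$ for all $z$ in the sum.

**Definition 3.2** (Graphical Criteria). The set $Z$ satisfies

- the *adjustment criterion* [8] if (i) it contains no descendant in $G_{\overline X}$ of a vertex $w\notin X$ on a proper causal path from $X$ to $Y$, and (ii) it blocks all proper biasing paths from $X$ to $Y$;
- the *back-door criterion* [5] if (i) $Z\cap De(X)=\emptyset$, and (ii) it $d$-separates $X$ and $Y$ in $G_{\underline X}$;
- the *moral graph criterion* [9] if (i) $Z\subseteq A\setminus De(X)$, and (ii) it meets every path from $X$ to $Y$ in $H$.

The word "proper" in part (ii) of the adjustment criterion is explicit in [6] but not in [8, 9]. The theorem requires this reading. In $X_1\leftarrow U\to X_2\to Y$ with $X=\{X_1,X_2\}$, the empty set is an adjustment, although it leaves an improper biasing path open.

## 4 Equivalence of the Criteria for Minimal Sets

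A set is *minimal* with a property if it has the property and none of its proper subsets does.

**Theorem 4.1** (Minimal Covariate Adjustment [9]). *If $G$ is $X$-loop-free, then the following are equivalent:*

1. *$Z$ is a minimal adjustment.*
2. *$Z$ is minimal with the adjustment criterion.*
3. *$Z$ is minimal with the back-door criterion.*
4. *$Z$ is minimal with the moral graph criterion.*

The proof consists of three lemmata, which form a cycle through the following condition:

> $(\ast)$ A proper path from $X$ to $Y$ is open given $Z$ if and only if it is causal.

The adjustment criterion implies $(\ast)$, because its part (i) keeps $Z$ off the proper causal paths.

In turn, $(\ast)$ implies that $Z$ $d$-separates $X$ and $Y$ in $G_{\underline X}$. Indeed, take an open path from $X$ to $Y$ in $G_{\underline X}$ and start it at its last vertex in $X$. The result is proper and open in $G$. It is also biasing, since its first edge must point into $X$.

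**Lemma 4.2.** *Let $G$ be $X$-loop-free. If $Z$ satisfies $(\ast)$ or the back-door criterion, then $Z\cap A$ satisfies the moral graph criterion.*

*Proof.* (i) Suppose that $v\in Z\cap A\cap De(X)$. The back-door criterion excludes this outright. By loop-freeness $v\notin An(X)$, so $v\in An(Y)$. A shortest directed path from $X$ to $v$, continued to $Y$, is then a blocked proper causal path. So $(\ast)$ excludes it too.

(ii) Under either hypothesis, $Z$ $d$-separates $X$ and $Y$ in $G_{\underline X}$. Suppose that some path from $X$ to $Y$ in $H$ avoids $Z$. Inserting common children where necessary gives a walk from $X$ to $Y$ in $G_{\underline X}[A]$ whose non-colliders lie outside $Z$. Among all such walks, choose $\pi$ with the fewest colliders and, subject to that, the fewest edges. We show that $\pi$ is an open path in $G_{\underline X}$, which is a contradiction.

If a vertex $v$ occurs twice, cut out the stretch between the two occurrences and merge them. If $v\in Z$, both occurrences were colliders, so the merged one is a collider too. Whenever the merged occurrence is a collider, the old walk read $\to v\cdots v\leftarrow$, so it had a collider at or between the two occurrences. Thus the new walk is eligible, shorter, and has no more colliders. Hence $\pi$ is a path.

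If a collider $c$ is not an ancestor of $Z$ in $G_{\underline X}$, take a shortest directed path in $G$ from $c$ to $X\cup Y$. It lies in $G_{\underline X}[A]$ and therefore avoids $Z$. If it ends in $Y$, substitute it for the part of $\pi$ after $c$. If it ends in $X$, substitute its reverse for the part before $c$. Either way we get an eligible walk with fewer colliders. Hence $\pi$ is open. $\square$

**Lemma 4.3.** *If $Z$ satisfies the moral graph criterion, then $Z$ is an adjustment.*

*Proof.* Fix a model and a value $x$ for which (1) is defined. In the kernel of each vertex outside $X$, fix the parents in $X$ at their values in $x$. Leave the kernels of $X$ unchanged. This gives a model $Q$ on $G_{\underline X}$ with three properties:

- $Q(x,y,z)=P(x,y,z)$, since the two products agree wherever $X=x$.
- $Q(y)=P(y\mid do(x))$, since $V\setminus X$ is closed under parents in $G_{\underline X}$.
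- $Q(z)=P(z)$, since $An(Z)$ avoids $X$ and so keeps its kernels.

Let $S$ be the set of vertices reachable from $X$ in $H-Z$, and let $T=A\setminus(S\cup Z)$. Then $X\subseteq S$, $Y\subseteq T$, and no edge of $H$ joins $S$ to $T$. The marginal of $Q$ on $A$ is a product of kernels, each involving only a clique of $H$. It is therefore a function of $S\cup Z$ times a function of $T\cup Z$. So $X$ and $Y$ are independent given $Z$ under $Q$, and
$$P(y\mid do(x))=\sum_z Q(y\mid z)\,Q(z)=\sum_z Q(y\mid x,z)\,Q(z)=\sum_z P(y\mid x,z)\,P(z).\qquad\square$$

**Lemma 4.4.** *If $Z$ is an adjustment, then $Z$ satisfies $(\ast)$.*

*Proof.* Let $\pi$ be a proper path that violates $(\ast)$. We build a model from independent *coins*, each equal to 1 with probability $1/3$ and to 0 otherwise. Vertices toss coins, copy bits from their parents, and add bits modulo 2. The value of a vertex is the tuple of all bits assigned to it, so different bits can pass through one vertex without interfering. A vertex with no bits is constant.

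The last vertex of $\pi$ will hold a bit $t$. Summing (1) over the values $y$ with $t=1$ gives
$$P(t=1\mid do(x))=f(x),\qquad\text{where } f(x)=\sum_z P(t=1\mid x,z)\,P(z). \tag{2}$$

*Case 1: $\pi$ is causal and blocked.* The first vertex tosses a coin $s$. The second vertex holds the sum $t$ of $s$ and a new coin, and the later vertices copy $t$. All four pairs $(s,t)$ occur, so $f$ is defined. Some vertex of $Z$ holds $t$, so $f(x)=P(t=1)$ for all $x$. But the left side of (2) is $1/3$ or $2/3$, depending on the value that $x$ gives to $s$.

*Case 2: $\pi$ is biasing and open.* Deleting its colliders $c_1,\dots,c_k$, where $k\ge0$, leaves nonempty segments $\pi_0,\dots,\pi_k$ in this order. Each $\pi_i$ has a *source*, a vertex from which all its edges point away. The source tosses a coin $s_i$, which is copied throughout $\pi_i$. The collider $c_i$ holds $d_i=s_{i-1}\oplus s_i$. This bit is copied along a shortest directed path from $c_i$ to $X\cup Z$, which exists because $\pi$ is open. The last vertex of $\pi$ holds
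$$t=s_k=s_0\oplus d_1\oplus\dots\oplus d_k. \tag{3}$$

Since $\pi$ is proper and open, its only non-collider in $X\cup Z$ is its first vertex. Thus $X\cup Z$ holds exactly the bits $s_0,d_1,\dots,d_k$, once each, and $s_0$ is held in $X$. These bits correspond bijectively to $s_0,\dots,s_k$, so every pair $(x,z)$ has positive probability.

Let $x$ and $x'$ differ only in $s_0$. By (3), for each $z$, one of $P(t=1\mid x,z)$ and $P(t=1\mid x',z)$ is 1 and the other is 0. Hence
$$f(x)+f(x')=1 .$$
On the other hand, the source of $\pi_k$ is not the first vertex of $\pi$, because $\pi$ is biasing. So $s_k$ is tossed outside $X$ and reaches the last vertex without passing through $X$. The left side of (2) is therefore $1/3$ for both $x$ and $x'$, which gives $2/3=1$. $\square$

*Proof (of Theorem 4.1).* Let $\mathcal M$ be the family of sets satisfying the moral graph criterion. Let $\mathcal F$ be any one of the other three families: the adjustments, the sets satisfying the adjustment criterion, or the sets satisfying the back-door criterion.

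A set in $\mathcal M$ is an adjustment by Lemma 4.3, so it satisfies $(\ast)$ by Lemma 4.4. As it avoids $De(X)$, it satisfies both the adjustment criterion and the back-door criterion. Conversely, every set in $\mathcal F$ satisfies $(\ast)$ or the back-door criterion, so Lemma 4.2 applies to it. Thus
$$\mathcal M\subseteq\mathcal F,\qquad\text{and}\qquad Z\cap A\in\mathcal M\ \text{ for all } Z\in\mathcal F .$$

If $Z$ is minimal in $\mathcal F$, it follows that $Z=Z\cap A\in\mathcal M$, and $Z$ is minimal in this subfamily. If $Z$ is minimal in $\mathcal M$ and $Z'\subseteq Z$ belongs to $\mathcal F$, then $Z'\cap A\in\mathcal M$ forces $Z'\cap A=Z$, so $Z'=Z$. $\square$

**Remark 4.5.** As in [8], a model need not use every edge of $G$. The theorem is unchanged if one admits only strictly positive models in which every kernel depends on all parents. In Lemma 4.4, give each constant vertex a coin of its own, and then perturb all kernels slightly. Both sides of (2) are continuous at the unperturbed model, since $P(z)>0$ implies $P(x,z)>0$ there and every term is at most $P(z)$. The two sides therefore still differ.

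## 5 Conclusion

We derived the minimal adjustment theorem from a cycle of three implications. A set satisfying the moral graph criterion is an adjustment. An adjustment opens exactly the causal paths among the proper ones. A set with this property satisfies the moral graph criterion once it is restricted to $An(X\cup Y)$. Loop-freeness enters only in part (i) of Lemma 4.2, and minimality only in the last paragraph of the proof.

Van der Zander et al. [12] recently obtained an analogous theorem for minimal front-door sets, again by way of a complete criterion for arbitrary sets. It would be interesting to know whether that detour can be removed as well.
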